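# Sharp Asymptotic Limits of Decision Tables for Phase I Trials with Pending Toxicity Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-to-event model-assisted designs read each dose decision from a table indexed by a few patient totals. We determine how accurate such a table can be. We study one interim decision on whether the toxicity rate exceeds a boundary. Patients are independent, a non-vanishing fraction are still in follow-up, and the table uses $d$ totals of fixed bounded scores, recorded to a fixed precision. The criterion is the local asymptotic minimax error, with the follow-up distribution unknown.

When the onset distribution of toxicity is also unknown, we show under mild support conditions that the best possible accuracy is exactly that of a life table with $\max(1,\lfloor d/2\rfloor)$ intervals. In particular, no table with three totals, the number used by the TITE-keyboard design, improves on discarding every patient whose assessment window is still open.

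When the onset distribution is known and the same $d\ge2$ totals must serve every boundary in an interval, the best worst-case efficiency is exactly $1-Z_{d-1}^2$, where $Z_{d-1}$ is a Zolotarev number. Two totals then give about 99% efficiency for all boundaries between 0.1 and 0.4.

## 1 Introduction

A phase I trial often has to assign a dose while earlier patients are still being assessed for dose-limiting toxicity (DLT). Waiting for them lengthens the trial, and ignoring them wastes data. For example, after six months of steady accrual at one dose with a three-month assessment window, half of the patients are still inside their window. How much of their information can a design use while remaining simple enough to print in the protocol?

Cheung and Chappell (2000) used partial follow-up through a weighted likelihood, which is refitted at each decision. Yuan et al. (2018) and Lin and Yuan (2018) obtained rules that can be tabulated in advance. The TITE-keyboard design of Lin and Yuan needs only the sample size and three totals: the number of DLTs, the number of pending patients, and an effective number of patients without DLT. They bounded the error of the underlying likelihood approximation, and their simulations showed little sensitivity to the assumed onset distribution. Their construction remains in use in recent designs (Takeda and Kojima, 2026; Zhao et al., 2026). Zhou and Ji (2020) review this literature and study coherence and convergence.

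Survival analysis provides a benchmark. When the onset distribution is unknown, the estimator of Kaplan and Meier (1958) is asymptotically optimal (Wellner, 1982), and Tsiatis and Davidian (2022) developed related efficient methods for interim monitoring. These methods need individual records. Particular grouped estimators have also been studied. Breslow and Crowley (1974) showed that the actuarial life-table estimator is generally inconsistent, and Broffitt (1984) compared actuarial and likelihood estimators. We know of no earlier result that gives the optimal error over all choices of a fixed number of totals.

The goal of this article is to find that optimum. With an unknown onset distribution, we prove that any choice of $d\ge2$ totals is asymptotically at best as accurate as a life table with $\lfloor d/2\rfloor$ intervals. The life table is classical, and our contribution is the matching lower bound. It implies that no change of prespecified weights, prior or cutoffs lets a three-total design beat a complete-case analysis by this criterion.

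With a known onset distribution, the optimal loss of efficiency falls exponentially in $d$, and we find its exact value. Attaining it requires scores that distinguish among the patients with DLT, whereas Lin and Yuan give all such patients the same full credit. This second result uses a theorem of Moussa (2020) on the Cauchy kernel.

Section 2 defines decision tables and states the results. Section 3 illustrates them in a hypothetical trial, and Section 4 evaluates the bounds numerically. Section 5 discusses their scope. All proofs are in Section 6.

## 2 Methodology

Consider $n$ patients at the current dose, with assessment window $\tau$. Let $T_i\in(0,\tau]\cup\{\infty\}$ be the time to DLT, where $\infty$ means no DLT within the window. Let $U_i\in[0,\tau]$ be the time since enrollment, truncated at $\tau$. We observe $U_i$, the indicator $X_i=1\{T_i\le U_i\}$, and $T_i$ when $X_i=1$.

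All $T_i$ and $U_i$ are independent, with laws $F$ and $Q$ respectively. Write
$$\theta=(F,Q),\qquad p=F(0,\tau],\qquad \bar F(s)=\Pr(T>s),\qquad G(s)=\Pr(U\ge s).$$
An interval design must decide whether $p$ is below or above a boundary $\lambda\in(0,1)$, such as an endpoint of the target key.

### 2.1 Decision tables

A *score* is a bounded Borel function $g(u,t)\in\mathbb R^d$ with $g(u,t)=g(u,\infty)$ for $t>u$, so that it can be computed from the observed data. Put $S_n=\sum_{i=1}^n g(U_i,T_i)$.

**Definition.** A *table with $d$ columns* consists of a score $g$ and a precision $\Delta>0$, neither depending on $n$, together with a rule for each $n$. The rule is an arbitrary, possibly randomized, map from $\lfloor S_n/\Delta\rfloor\in\mathbb Z^d$ to the answers "below" and "above".

The sample size is not counted as a column. Some limit on precision is necessary, because one exact real number can encode many counts.

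With a prespecified onset distribution function $W$, the TITE-keyboard design uses the three-column score
$$g=\big(X,\ \ (1-X)1\{U<\tau\},\ \ (1-X)W(U)\big). \tag{2.1}$$

We evaluate a table near a planning scenario $\theta_0=(F_0,Q_0)$, to which the table may be tailored. Throughout we assume:

**(A)** $F_0(0,\tau]=\lambda$, $\ Q_0\{\tau\}>0$, and for all $0<s<\tau$ both $F_0(s,\tau]>0$ and $Q_0[0,s]>0$.

Thus some patients have completed the window, DLTs can occur up to its end, and some patients have only just enrolled.

For $0<\varepsilon<1$, let $\mathcal N_\varepsilon$ be the set of scenarios with $\|dF/dF_0-1\|_\infty<\varepsilon$ and $\|dQ/dQ_0-1\|_\infty<\varepsilon$. For $h>0$, define the worst-case error
$$R_n(\varepsilon,h)=\sup\big\{\Pr\nolimits_\theta(\text{wrong answer}):\ \theta\in\mathcal N_\varepsilon,\ |p-\lambda|\ge h/\sqrt n\big\},$$
and its limits
$$\underline R(h)=\lim_{\varepsilon\downarrow0}\liminf_{n}R_n(\varepsilon,h),\qquad \overline R(h)=\lim_{\varepsilon\downarrow0}\limsup_{n}R_n(\varepsilon,h).$$
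Since $R_n$ increases with $\varepsilon$, a lower bound on $\underline R$ applies to every neighborhood.

Comparing a uniformly asymptotically normal estimator of variance $\sigma^2/n$ with $\lambda$ gives error $\Phi(-h/\sigma)$, where $\Phi$ is the standard normal distribution function. We measure efficiency by ratios of such variances, which are also ratios of required sample sizes.

### 2.2 Life-table design

Choose landmarks $\mathbf s$ with $0=s_0<s_1<\dots<s_k=\tau$, and record the $2k$ counts
$$N_j=\sum_i1\{U_i\ge s_j,\ T_i>s_{j-1}\},\qquad Y_j=\sum_i1\{U_i\ge s_j,\ s_{j-1}<T_i\le s_j\}.$$
A patient is counted in an interval only after the whole interval has elapsed. This is the reduced-sample principle of Kaplan and Meier (1958), applied to each interval. The table answers "above" if
$$\hat p=1-\prod_{j=1}^k(1-Y_j/N_j)>\lambda,$$
with $0/0=0$. The asymptotic variance of $\sqrt n(\hat p-p)$ is
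$$\sigma^2(\mathbf s;\theta)=(1-p)^2\sum_{j=1}^k\frac1{G(s_j)}\left\{\frac1{\bar F(s_j)}-\frac1{\bar F(s_{j-1})}\right\}. \tag{2.2}$$

Let $\sigma_k^2$ be the infimum of $\sigma^2(\mathbf s;\theta_0)$ over partitions with at most $k$ intervals. The case $k=1$ is the *complete-case rule*, which uses only the patients with $U_i=\tau$. It has $\sigma_1^2=\lambda(1-\lambda)/Q_0\{\tau\}$. In general, (2.2) is an upper Riemann sum for the Kaplan–Meier variance
$$\sigma^2_{\rm KM}=(1-p)^2\int_{(0,\tau]}\frac{d(1/\bar F)}{G}.$$

### 2.3 Lower bound with an unknown onset distribution

Our main result shows that no other choice of columns is better.

**Theorem 1.** *Assume (A), let $d\ge1$, and put $k=\max(1,\lfloor d/2\rfloor)$. For every $h>0$, every table with $d$ columns satisfies*
$$\underline R(h)\ge\Phi(-h/\sigma_k).$$
*The infimum of $\overline R(h)$ over tables with $d$ columns equals this bound.*

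For $d\le3$, the complete-case rule is therefore optimal. This holds even if the scores may use the DLT times and the planning scenario is arbitrarily close to the truth.

The proof explains the number $d/2$. The expected totals are bilinear in $(F,Q)$. Each additional landmark creates a bias term that is the product of an error in $F$ and an error in $Q$, and the table must keep track of both factors.

Under steady accrual, the bound has a closed form.

**Corollary 1.** *Let $\tau=1$. Suppose that at $\theta_0$ we have $\bar F(s)=1-\lambda s$ and $G(s)=1-\rho s$ on $[0,1]$, where $\rho\in(0,1)$ and $\rho\ne\lambda$. Put $\gamma=(1-\lambda)/(1-\rho)$. Then*
$$\sigma_k^2=\frac{\lambda(1-\lambda)^2}{(\rho-\lambda)^2}\Big\{\rho\,k(\gamma^{1/k}-1)-\lambda(1-\gamma^{-1})\Big\}. \tag{2.3}$$
*The optimal landmarks solve $(1-\lambda s_j)/(1-\rho s_j)=\gamma^{j/k}$. Replacing $k(\gamma^{1/k}-1)$ by $\log\gamma$ gives $\sigma^2_{\rm KM}$. Hence four columns are necessary and sufficient to improve on the complete-case rule, and the optimal loss of efficiency is of exact order $1/d$.*

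Here $\rho$ is the fraction of patients whose window is still open.

**Remark 1.** Suppose that a table has $d\ge1$ general columns and any finite number of further columns that depend only on $U$. The lower bound of Theorem 1 then holds with $k=d$. Summaries of the enrollment dates thus cannot remove the $1/d$ loss.

**Remark 2.** Lin and Yuan call a design monotonic if it is never more aggressive than it would be with all pending patients counted as free of DLT. One extra column gives the life table this property: replace $\hat p$ by $\max(\hat p,\,n^{-1}\sum_iX_i)$. This leaves $\overline R$ unchanged, because (A) gives $E_{\theta_0}X<\lambda$.

### 2.4 Extension to a known onset distribution

Now suppose that the onset distribution function $W$ is known, continuous and strictly increasing on $[0,\tau]$. We restrict $\mathcal N_\varepsilon$ to laws $F=pW+(1-p)\delta_\infty$. With $w_i=W(U_i)$, the indicator $X_i$ is Bernoulli$(pw_i)$ given $U_i$. The Fisher information per patient at $\theta_0$ is
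$$I=E_{Q_0}\frac{w}{\lambda(1-\lambda w)},$$
so the benchmark error with all the data is $\Phi(-h\sqrt I)$.

A useful feature of (2.1) is that the same columns serve every boundary. We impose this requirement for all $\lambda\in[a,b]$, where $0<a<b<1$.

For disjoint closed sets $\mathcal X$ and $\mathcal Y$, the Zolotarev number is
$$Z_r(\mathcal X,\mathcal Y)=\inf_\zeta\frac{\sup_{\mathcal X}|\zeta|}{\inf_{\mathcal Y}|\zeta|},$$
where $\zeta$ ranges over ratios of polynomials of degree at most $r$. Put $Z_r=Z_r([1,\infty],[a,b])$. These numbers are positive and known explicitly (Beckermann and Townsend, 2017, Sections 3 and 4.2). In particular,
$$Z_1=\frac{\sqrt{1-a}-\sqrt{1-b}}{\sqrt{1-a}+\sqrt{1-b}}=\frac{2\sqrt{Z_2}}{1+Z_2},\qquad Z_r\le Z_1^r .$$

**Theorem 2.** *Suppose that $W$ is known and $d\ge2$. The following statements hold for all $h>0$.*

*(i) For every score $g$ with $d$ columns and every $e>1-Z_{d-1}^2$, there are $\lambda\in[a,b]$ and $Q_0$ satisfying (A) such that every table based on $g$ has $\underline R(h)\ge\Phi(-h\sqrt{eI})$.*

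*(ii) There is a score with $d$ columns such that, for each $\lambda\in[a,b]$, one table based on it has*
$$\overline R(h)\le\Phi\Big(-h\sqrt{(1-Z_{d-1}^2)I}\Big)$$
*for every $Q_0$ satisfying (A).*

*(iii) Suppose that $g$ has $d$ columns and takes the same value for all patients with an observed DLT, and that $Q_0$ has infinite support. Then, for all but at most $d$ values of $\lambda\in(0,1)$, every table based on $g$ has $\underline R(h)\ge1/2$.*

For $d=2$, an optimal table compares the following ratio with $\lambda$:
$$\frac{\sum_iX_i/(1-\lambda_*w_i)}{\sum_iw_i/(1-\lambda_*w_i)},\qquad \lambda_*=1-\sqrt{(1-a)(1-b)}. \tag{2.4}$$
Here $w_i$ continues to increase with the time since enrollment after a DLT has occurred. The likelihood for $p$ does not involve the weights of these patients. Nevertheless, part (iii) shows that a table that scores all of them alike cannot resolve differences of order $n^{-1/2}$ at more than $d$ boundaries.

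## 3 Trial illustration

We use the 90-day window and the 15-day accrual interval of the melanoma example in Lin and Yuan (2018). Suppose that 12 patients were enrolled at the current dose $15,30,\dots,180$ days ago. With planning values $\lambda=0.3$ and $\rho=0.5$, Corollary 1 places the interior landmark of a four-column table at about day 57.

Suppose that there have been two DLTs. The patient enrolled 150 days ago had one on day 70 of treatment, and the patient enrolled 75 days ago had one on day 20. Then $(N_1,Y_1,N_2,Y_2)=(9,1,7,1)$, so
$$\hat p=1-\tfrac89\cdot\tfrac67=0.238.$$
The complete-case estimate is $1/7$. With uniform weights, (2.4) for $[a,b]=[0.1,0.4]$ gives $0.211$, and the Lin–Yuan estimate is $0.207$.

A second example shows that the columns (2.1) can also fail at small sample sizes when the onset distribution is far from the assumed one. Let $U$ take only the values $\tau/2$ and $\tau$, and compare two scenarios.

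1. The DLT rate is $0.2$, all DLTs occur before $\tau/2$, and $Q\{\tau\}=1/4$.
2. The DLT rate is $0.5$, all DLTs occur after $\tau/2$, and $Q\{\tau\}=2/5$.

In both, a patient has an observed DLT with probability $0.2$, has completed the window without DLT with probability $0.2$, and is pending at $\tau/2$ with probability $0.6$. The totals (2.1) therefore have the same joint law in the two scenarios, for every $n$ and every prespecified $W$.

## 4 Numerical studies

Table 1 evaluates (2.3). The entries are asymptotic values computed from the formula, without simulation.

**Table 1.** Best possible efficiency $\sigma^2_{\rm KM}/\sigma_k^2$ with an unknown onset distribution, in the setting of Corollary 1 with $\lambda=0.3$.

| Fraction with open window | $d\le3$ | $d=4$ | $d=6$ | $d=10$ | $d=20$ |
|---|---|---|---|---|---|
| $\rho=0.25$ | 0.878 | 0.934 | 0.955 | 0.972 | 0.986 |
| $\rho=0.50$ | 0.722 | 0.846 | 0.894 | 0.934 | 0.966 |
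| $\rho=0.75$ | 0.501 | 0.709 | 0.795 | 0.872 | 0.934 |

The step from three columns to four gives the largest gain.

With a known onset distribution and $[a,b]=[0.1,0.4]$, we have $Z_1=0.1010$ and $Z_2=0.00256$. The best worst-case efficiency relative to the full likelihood is then $0.9898$ with two columns and $0.999993$ with three.

## 5 Concluding remarks

The cost of tabulating a dose decision depends sharply on whether the onset distribution is known. If it is, two suitably chosen columns are almost as accurate as the full likelihood. If it is not, three columns do no better than complete cases, and each further interval of follow-up costs two columns.

Uncertainty about the follow-up distribution is essential to Theorem 1. If $Q$ were known exactly, an augmented inverse-probability-weighted score (see Tsiatis and Davidian, 2022) would be unbiased for every $F$ and efficient at $F_0$, using one column.

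Our bounds concern one interim decision with independent patients, in the limit where a fixed fraction remain in follow-up. They do not say how large $n$ must be before the bias of a given table outweighs its smaller variance. They therefore do not contradict the favorable small-sample simulations of Lin and Yuan, or convergence results in which the pending fraction vanishes. Weights that are refitted during the trial, and rules that borrow data from other doses, lie outside the class studied here.

## 6 Supplementary Materials

### 6.1 Information in rounded totals

The first lemma uses the smoothing method of classical local limit theory (Stone, 1965).

**Lemma 1.** *Let $\Xi$ be a bounded random vector under $P$. Let $P_n$ and $P_n'$ have $P$-densities that tend uniformly to 1, with $\sqrt n(E_n\Xi-E_n'\Xi)\to0$. Let $S_n$ be a sum of $n$ independent copies of $\Xi$. Then the total variation distance between the laws of $\lfloor S_n\rfloor$ under $P_n$ and $P'_n$ tends to zero.*

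*Proof.* Fix $z_0$ in the support of $\Xi$, and let $\Gamma$ be the closed additive group generated by the support of $\Xi-z_0$. The case $\Gamma=\{0\}$ is trivial. Otherwise, in a suitable basis of its span, $\Gamma=\mathbb R^{d_1}\times\mathbb Z^{d_2}$. Put $d_*=d_1+d_2$.

Let $\xi$ be an independent random vector in $\Gamma_0=\mathbb R^{d_1}\times\{0\}$ whose characteristic function on $\mathbb R^{d_1}$ vanishes outside $[-1,1]^{d_1}$. For $\eta>0$, the vector $S_n-nz_0+\eta\xi$ has a density with respect to Lebesgue measure times counting measure. This density is given by Fourier inversion over
$$C=[-1/\eta,1/\eta]^{d_1}\times[-\pi,\pi]^{d_2}.$$

Let $\varphi,\varphi_n,\varphi_n'$ be the characteristic functions of $\Xi-z_0$ under $P,P_n,P_n'$. By the definition of $\Gamma$, we have $|\varphi|<1$ on $C\setminus\{0\}$, and the covariance in these coordinates is nonsingular. Hence $1-|\varphi(t)|^2\ge\kappa|t|^2$ on $C$ for some $\kappa>0$. The identity
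$$1-|\varphi_n(t)|^2=E_n\{1-\cos t^\top(\Xi_1-\Xi_2)\}$$
shows that, for large $n$, the same bound with $\kappa/4$ holds for $\varphi_n$, and likewise for $\varphi'_n$.

A Taylor expansion gives $\varphi_n(t/\sqrt n)^n-\varphi_n'(t/\sqrt n)^n\to0$ for each $t$. On $\sqrt n\,C$, both terms are bounded in modulus by $e^{-\kappa|t|^2/8}$. By dominated convergence, the two densities differ uniformly by $o(n^{-d_*/2})$. Up to an arbitrarily small probability, both laws lie in a common ball of radius $O(\sqrt n)$, whose measure is $O(n^{d_*/2})$. Their total variation distance therefore tends to zero.

It remains to remove $\eta\xi$. Return to the original coordinates. If coordinate $j$ vanishes on $\Gamma_0$, the noise does not affect it. Otherwise that coordinate maps $\Gamma$ onto $\mathbb R$, so $|E\exp(2\pi il\,\Xi^{(j)})|<1$ for every integer $l\ne0$. The fractional part of $S_n^{(j)}$ is then asymptotically uniform under both sequences. Hence $\Pr(\lfloor S_n+\eta\xi\rfloor\ne\lfloor S_n\rfloor)$ tends to zero when $n\to\infty$ and then $\eta\to0$. ∎

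Let $\mathcal A$ and $\mathcal B$ be the spaces of signed measures of total mass zero with bounded densities relative to $F_0$ and $Q_0$, respectively. When $W$ is known, let $\mathcal A$ instead be the line spanned by $W-\delta_\infty$. Put
$$\mu(F,Q)=\iint g\,dF\,dQ,$$
and extend $\mu$ bilinearly to signed measures. For $v=(\alpha,\beta)\in\mathcal A\times\mathcal B$, the derivatives of $\mu$ and $p$ in direction $v$ are
$$D_\theta v=\mu(\alpha,Q)+\mu(F,\beta),\qquad \ell(v)=\alpha(0,\tau].$$

Following semiparametric terminology, call $\psi=c^\top\{g-\mu(\theta)\}$ a *gradient at $\theta$* if $c^\top D_\theta=\ell$. Let $V_g(\theta)$ be the smallest variance of a gradient, with $V_g(\theta)=\infty$ if none exists.

**Lemma 2.** *In either model, if $\theta\in\mathcal N_\varepsilon$ has $p=\lambda$, then every table based on $g$ satisfies*
$$\liminf_nR_n(\varepsilon,h)\ge\Phi\big(-h/\sqrt{V_g(\theta)}\big).$$

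*Proof.* Write $D=D_\theta$ and $V=V_g(\theta)$. If no gradient exists, then $\ell$ does not vanish on $\ker D$. Choose $v$ with $Dv=0$ and $\ell(v)=1$, and put $\omega=0$.

Otherwise let $\psi$, with coefficient vector $c$, be a gradient of variance $V$. Since $\ell\neq0$, we have $V>0$. Minimality gives $\mathrm{Cov}(c_1^\top g,\psi)=0$ whenever $c_1^\top D=0$. Hence $\mathrm{Cov}(g,\psi)$ lies in the range of $D$. Put $\omega=\psi/V$ and choose $v$ with $Dv=E(g\omega)$. Then $\ell(v)=c^\top Dv=1$.

In both cases,
$$\ell(v)=1,\qquad Dv=E(g\omega),\qquad E\omega=0,\qquad E\omega^2=1/V.$$
For large $n$, the scenarios $\theta\pm hv/\sqrt n$ belong to $\mathcal N_\varepsilon$ and have rates $\lambda\pm h/\sqrt n$. Their means of $g$ differ by $O(1/n)$ from those under the laws $dP_n^\pm=(1\pm h\omega/\sqrt n)\,dP_\theta$. By Lemma 1 with $\Xi=g/\Delta$, replacing the two scenarios by $P_n^\pm$ changes the table's answer probabilities by $o(1)$.

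The log likelihood ratio of $P_n^+$ to $P_n^-$ for $n$ observations is asymptotically $N(\pm2h^2/V,\,4h^2/V)$ under $P_n^\pm$. When $V=\infty$, the two laws coincide. By the Neyman–Pearson lemma, the two error probabilities sum to at least $2\Phi(-h/\sqrt V)+o(1)$. ∎

### 6.2 Proof of Theorem 1

Fix $g$ and $\varepsilon$. We find a scenario in $\mathcal N_\varepsilon$ at which every gradient has at least the variance of a life table with $k$ intervals. Step 2 is related to Abelson's (1980) use of the rank of mixed second derivatives to bound communication.

**Step 1: choice of the scenario.** Let $\mathcal A_0=\{\alpha\in\mathcal A:\alpha(0,\tau]=0\}$ and $\mathcal V_0=\mathcal A_0\times\mathcal B=\ker\ell$.

For $j\ge1$, let $Q^{(j)}$ be $Q_0$ conditioned on $[0,\tau/j]$. Along a subsequence, $\int g(u,\infty)\,dQ^{(j)}(u)$ converges to a vector $z$. Since $F(0,\tau/j]\to0$, along this subsequence
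$$\mu(F,Q^{(j)})\to z\quad\text{for every }F. \tag{6.1}$$

Let $r$ be the maximum of $\dim D_\theta\mathcal V_0$ over all $\theta\in\mathcal N_\varepsilon$ with $p=\lambda$, and choose $\theta=(F,Q)$ attaining it. If $r\ge1$, we can also arrange that $\mu(\theta)\ne z$. Indeed, if $\mu(\theta)=z$, move slightly in a direction $v\in\mathcal V_0$ with $D_\theta v\ne0$. A sufficiently small move changes $\mu$ and does not lower the rank.

If there is no gradient at $\theta$, then $V_g(\theta)=\infty$ and (6.6) below is immediate. Otherwise, fix any gradient $\psi=c^\top\{g-\mu(\theta)\}$. The vector $c$ is nonzero and orthogonal to $D_\theta\mathcal V_0$, so $r\le d-1$.

**Step 2: a rank bound.** For $v=(\alpha,\beta)$ and $v'=(\alpha',\beta')$ in $\mathcal V_0$, define
$$K(\alpha,\beta)=\iint\psi\,d\alpha\,d\beta,\qquad B(v,v')=K(\alpha,\beta')+K(\alpha',\beta).$$
Bilinearity of $\mu$ and $c^\top D_\theta v'=0$ give, for real $x$,
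$$c^\top D_{\theta+xv}\,v'=xB(v,v'). \tag{6.2}$$

We claim that $D_\theta v'=0$ implies $B(v,v')=0$ for all $v\in\mathcal V_0$. Choose $e_1,\dots,e_r\in\mathcal V_0$ whose images under $D_\theta$ are independent. For small $x$, their images under $D_{\theta+xv}$ remain independent. By maximality of $r$, these images form a basis of $D_{\theta+xv}\mathcal V_0$.

Since $D_{\theta+xv}v'\to0$ as $x\to0$, its coordinates $a_i(x)$ in this basis tend to zero. The vector $v'_x=v'-\sum_ia_i(x)e_i$ satisfies $D_{\theta+xv}v_x'=0$. By (6.2), $B(v,v'_x)=0$ for small $x\ne0$. Letting $x\to0$ proves the claim.

Thus the null space $\mathcal K$ of $B$ contains $\mathcal V_0\cap\ker D_\theta$, which has codimension $r$ in $\mathcal V_0$. Also $\mathcal K=\mathcal K_1\times\mathcal K_2$, where $\mathcal K_1$ and $\mathcal K_2$ are the left and right null spaces of $K$ on $\mathcal A_0\times\mathcal B$. These two spaces have the same finite codimension $m$, the rank of $K$. Therefore
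$$2m\le r\le d-1. \tag{6.3}$$

**Step 3: the landmarks.** Put $\chi(t)=1\{t\le\tau\}-\lambda$. The identity $c^\top D_\theta=\ell$, applied to the directions $(0,\beta)$ and $(\alpha,0)$, gives
$$\int\psi(u,t)\,dF(t)=0\quad Q\text{-a.e.},\qquad \int\psi(u,t)\,dQ(u)=\chi(t)\quad F\text{-a.e.} \tag{6.4}$$
The additive constants are fixed by $E\psi=0$.

For $\beta\in\mathcal B$, put $\psi_\beta=\int\psi(u,\cdot)\,d\beta(u)$, which has $F$-mean zero. The bounded functions annihilated by $\mathcal A_0$ are, up to $F$-null sets, the linear combinations of $1$ and $\chi$. Hence $\beta\in\mathcal K_2$ exactly when $\psi_\beta$ is a multiple of $\chi$. It follows that
$$H=\mathrm{span}\{\chi,\ \psi_\beta:\beta\in\mathcal B\}\subset L^2(F)$$
has dimension $m+1$.

The space $H$ contains $\int\psi(u,\cdot)f(u)\,dQ(u)$ for every bounded $f$. Testing against a countable dense subset of $H^\perp$ shows that $\psi(u,\cdot)\in H$ for $Q$-almost every $u$.

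For $s\in[0,\tau]$, let $M_s$ be the closed subspace of mean-zero functions in $L^2(F)$ that are constant on $\{t>s\}$. These spaces increase with $s$, and $M_0=\{0\}$. For $s<\tau$, we have $\bigcap_{s'>s}M_{s'}=M_s$. Thus $\dim(H\cap M_s)$ is a nondecreasing, right-continuous function that goes from $0$ to $m+1$.

Let $0<s_1<\dots<s_l$ be its jump points, and put $s_0=0$. Then $l\le m+1$. By (A), $\chi\notin M_s$ for $s<\tau$, so $s_l=\tau$.

Because $g(u,t)=g(u,\infty)$ for $t>u$, (6.4) gives $\psi(u,\cdot)\in H\cap M_u$ for almost every $u$. Consequently,
$$\psi(u,\cdot)\in M_{s_{j-1}}\quad\text{for }Q\text{-almost every }u<s_j. \tag{6.5}$$

**Step 4: there are at most $k$ intervals.** If $r=0$, then $m=0$ and $l=1$.

Suppose $r\ge1$, and put $\beta_j=Q-Q^{(j)}\in\mathcal B$. By (6.5), $\psi(u,\cdot)=0$ for almost every $u<s_1$. Hence, for large $j$, $\psi_{\beta_j}=\chi$ and $(0,\beta_j)\in\mathcal K$. On the other hand, along the subsequence in (6.1),
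$$D_\theta(0,\beta_j)\to\mu(\theta)-z\ne0.$$
So $\mathcal K$ strictly contains $\mathcal V_0\cap\ker D_\theta$. This improves (6.3) to $2m\le r-1\le d-2$, and gives $l\le m+1\le\lfloor d/2\rfloor$.

**Step 5: the variance.** Let $\Pi_j$ be the orthogonal projection onto $M_{s_j}\ominus M_{s_{j-1}}$. By (6.4) and (6.5),
$$\Pi_j\chi=\int_{u\ge s_j}\Pi_j\psi(u,\cdot)\,dQ(u).$$
Orthogonality and the Cauchy–Schwarz inequality yield
$$E\psi^2=\sum_{j=1}^l\int\|\Pi_j\psi(u,\cdot)\|^2\,dQ(u)\ \ge\ \sum_{j=1}^l\frac{\|\Pi_j\chi\|^2}{G(s_j)}.$$
The projection of $\chi$ onto $M_s$ is $(1-\lambda)[1-1\{t>s\}/\bar F(s)]$, whose squared norm is $(1-\lambda)^2\{1/\bar F(s)-1\}$. The last sum is therefore $\sigma^2(\mathbf s;\theta)$.

The $j$th summand in (2.2) equals $F(s_{j-1},s_j]/\{G(s_j)\bar F(s_j)\bar F(s_{j-1})\}$. Comparing each of these four factors with its value at $\theta_0$, and recalling that $\psi$ was any gradient, we obtain
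$$V_g(\theta)\ge\frac{1-\varepsilon}{(1+\varepsilon)^3}\,\sigma_k^2. \tag{6.6}$$
Applying Lemma 2 and letting $\varepsilon\downarrow0$ proves the lower bound.

**Step 6: attainment.** For $d\ge2$, take any life table with at most $k$ intervals and $\Delta=1$. Put $q_j=1-\bar F(s_j)/\bar F(s_{j-1})$. By the delta method, $\hat p$ has influence function
$$(1-p)\sum_j\frac{1\{U\ge s_j,\ T>s_{j-1}\}\,(1\{T\le s_j\}-q_j)}{G(s_j)\bar F(s_j)}.$$
Its terms are uncorrelated, and its variance is (2.2).

The scores are bounded, and the denominators are bounded away from zero on $\mathcal N_\varepsilon$. The normal approximation is therefore uniform on $\mathcal N_\varepsilon$, and $\overline R(h)\le\Phi\{-h/\sigma(\mathbf s;\theta_0)\}$. Now take the infimum over $\mathbf s$.

For $d=1$, use the sign of $\sum_i1\{U_i=\tau\}(X_i-\lambda)$. Rounding changes this sum by a bounded amount, and the central limit theorem gives $\overline R(h)\le\Phi(-h/\sigma_1)$. ∎

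**Proof of Remark 1.** Apply Steps 1–3 to the score that contains all the columns. For $\alpha\in\mathcal A$, the vector $\mu(\alpha,Q)$ vanishes in the coordinates that depend only on $U$, so these vectors span a space of dimension at most $d$. Since $c^\top\mu(\alpha,Q)=\alpha(0,\tau]$, those with $\alpha\in\mathcal A_0$ span a space of dimension at most $d-1$.

By Step 2, $\mathcal K_1$ contains every $\alpha\in\mathcal A_0$ with $\mu(\alpha,Q)=0$. Hence $m\le d-1$ and $l\le d$. Step 5 completes the proof. ∎

### 6.3 Proof of Corollary 1

Put $x_j=(1-\rho s_j)/(1-\lambda s_j)$, so that $x_0=1$ and $x_k=1/\gamma$. Then
$$\frac1{\bar F(s_j)}=\frac{\rho-\lambda x_j}{\rho-\lambda},\qquad\frac1{G(s_j)}=\frac{\rho/x_j-\lambda}{\rho-\lambda}.$$
Substitution in (2.2) gives
$$\sigma^2(\mathbf s;\theta_0)=\frac{\lambda(1-\lambda)^2}{(\rho-\lambda)^2}\Big\{\rho\sum_{j=1}^k\Big(\frac{x_{j-1}}{x_j}-1\Big)-\lambda(1-\gamma^{-1})\Big\}.$$
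The ratios $x_{j-1}/x_j$ are positive and have product $\gamma$, so their sum is smallest when each equals $\gamma^{1/k}$. Partitions with fewer intervals are covered by allowing ratios equal to 1. This proves (2.3).

As $k\to\infty$, these Riemann sums converge to $\sigma^2_{\rm KM}$. Finally, $k(\gamma^{1/k}-1)$ is strictly decreasing in $k$, and $k(\gamma^{1/k}-1)-\log\gamma\sim(\log\gamma)^2/(2k)$. ∎

### 6.4 Proof of Theorem 2

We use the following published facts.

- **(F1)** (Moussa, 2020, Theorem 1.) Let $\mathcal X,\mathcal Y\subset\mathbb R$ be compact, with $\max\mathcal X>\min\mathcal X>\max\mathcal Y>\min\mathcal Y$. For any real functions $A_j$ and $C_j$,
$$\sup_{x\in\mathcal X,\,y\in\mathcal Y}\Big|1-(x-y)\sum_{j=1}^rA_j(x)C_j(y)\Big|\ge Z_r(\mathcal X,\mathcal Y).$$
- **(F2)** (Moussa, 2020, Lemma 2.) If both of these sets have more than $r$ points, the extremal rational function is characterized by equioscillation at $r+1$ points of each. Hence $Z_r(\mathcal X,\mathcal Y)$ is unchanged when $\mathcal X$ is replaced by its $r+1$ equioscillation points.
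- **(F3)** (Beckermann and Townsend, 2017, Sections 3 and 4.2.) For two disjoint closed intervals, $Z_r$ is Möbius invariant, is a continuous function of the cross-ratio of the endpoints, and is attained by a real rational function.

After the time change $W$, we may assume that $\tau=1$ and $W$ is uniform. Then $w_i=U_i$.

For a gradient $\psi$ at $\theta_0$, the directions $(0,\beta)$ give $E(\psi\mid U)=0$. The direction $(W-\delta_\infty,0)$ then shows that, for some function $f$,
$$E(\psi\mid U,X)=f(U)(X-\lambda U),\qquad E\{Uf(U)\}=1. \tag{6.7}$$

Let $\nu$ be the probability measure proportional to $u(1-\lambda u)^{-1}dQ_0(u)$. For any bounded $f$ that is not zero $\nu$-almost everywhere, put $q(u)=(1-\lambda u)f(u)$. Direct calculation gives
$$\frac{[E\{Uf(U)\}]^2}{I\cdot\mathrm{Var}\{f(U)(X-\lambda U)\}}=\frac{(E_\nu q)^2}{E_\nu q^2}=1-\min_{x\in\mathbb R}E_\nu(1-xq)^2. \tag{6.8}$$

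**Part (i).** It suffices to consider $e<1$. By (F3), $Z_{d-1}([1,M],[a,b])\to Z_{d-1}$ as $M\to\infty$. By (F2), there is therefore a finite set $\mathcal U\subset(0,1]$, containing 1, such that $\mathcal X=\{1/u:u\in\mathcal U\}$ satisfies
$$Z_{d-1}(\mathcal X,[a,b])>\sqrt{1-e}. \tag{6.9}$$

By Lemma 2, it is enough to find $\lambda\in[a,b]$ and $Q_0$ with support $\mathcal U\cup\{0\}$ for which $V_g(\theta_0)\ge1/(eI)$. Suppose that there are none.

Since $Q_0\{0\}>0$ and $E(\psi\mid U=0)=0$, every gradient has the form $c^\top\{g-g(0,\infty)\}$. Let $L$ be the space of functions
$$(u,x)\mapsto c^\top\{E(g\mid U=u,X=x)-g(0,\infty)\},\qquad c\in\mathbb R^d,$$
on $\mathcal U\times\{0,1\}$. Because $W$ is known, $L$ does not depend on $\lambda$ or $Q_0$. Its dimension is at most $d$. Put
$$L_\lambda=\{f\in\mathbb R^{\mathcal U}:\ f(u)(x-\lambda u)\in L\}.$$

Fix $\lambda$. As $Q_0$ varies, $\nu$ ranges over all strictly positive probability vectors on $\mathcal U$. Conditional expectation does not increase variance, so (6.7), (6.8) and our supposition give
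$$\min_{f\in L_\lambda}E_\nu\{1-(1-\lambda u)f(u)\}^2\le1-e.$$
This extends to every probability vector $\nu$. Indeed, mixing $\nu$ with a fraction $\eta$ of the uniform vector bounds its minimum by $(1-e)/(1-\eta)$, and $\eta$ is arbitrary.

The expression is convex in $f$ and linear in $\nu$, and $\nu$ ranges over a compact simplex. By the minimax theorem, there is $f_\lambda\in L_\lambda$ with
$$\max_{u\in\mathcal U}|1-(1-\lambda u)f_\lambda(u)|\le\sqrt{1-e}. \tag{6.10}$$
In particular, $f_\lambda\ne0$.

Let $L'\subset L$ be the span of the functions $f_\lambda(u)(x-\lambda u)$ for $\lambda\in[a,b]$. The map $J\phi=\phi(\cdot,1)-\phi(\cdot,0)$ sends $L'$ onto $L''=\mathrm{span}\{f_\lambda\}$.

If $J$ were injective on $L'$, then $f\mapsto-(J^{-1}f)(u,0)/u$ would be a linear operator on $L''$ that sends each $f_\lambda$ to $\lambda f_\lambda$. An operator on a finite-dimensional space cannot have infinitely many eigenvalues. Hence $J$ is not injective, and $\dim L''\le d-1$.

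It follows that $uf_\lambda(u)$ is a sum of at most $d-1$ products of a function of $1/u$ and a function of $\lambda$. Since
$$(1-\lambda u)f_\lambda(u)=(1/u-\lambda)\,uf_\lambda(u),$$
(F1) and (6.10) contradict (6.9).

**Part (ii).** Let $\zeta=P_1/P_2$ be a real extremal function for $Z_{d-1}$, in lowest terms. Then $P_1$ has no zero in $[a,b]$, and $\zeta$ is bounded on $[1,\infty]$. Put $f_\lambda(0)=0$ and
$$f_\lambda(u)=\frac{1-\zeta(1/u)/\zeta(\lambda)}{1-\lambda u},\qquad 0<u\le1.$$
For $u>0$, we have $|1-(1-\lambda u)f_\lambda(u)|\le Z_{d-1}<1$. Hence $f_\lambda(u)>0$, and the ratio (6.8) is at least $1-Z_{d-1}^2$.

For fixed $u>0$, the polynomial $P_1(\lambda)-\zeta(1/u)P_2(\lambda)$ vanishes at $\lambda=1/u$, so it is divisible by $1-\lambda u$. Therefore
$$P_1(\lambda)f_\lambda(u)(x-\lambda u)$$
is a polynomial in $\lambda$ of degree at most $d-1$. It is bounded uniformly over $\lambda\in[a,b]$, $u\in[0,1]$ and $x\in\{0,1\}$. Its $d$ coefficients are thus bounded functions of $(u,x)$, and we take them as the columns.

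For each $\lambda$, a linear combination of the rounded totals gives $\sum_if_\lambda(U_i)(X_i-\lambda U_i)$ up to a bounded error. Answer "above" when this combination is positive. The summands are bounded and have mean $(p-\lambda)E\{Uf_\lambda(U)\}$. The central limit theorem holds uniformly on $\mathcal N_\varepsilon$ for small $\varepsilon$, and (6.8) gives the stated bound as $\varepsilon\downarrow0$.

For (2.4), take $f(u)=1/(1-\lambda_*u)$. Then $\max q/\min q\le\sqrt{(1-a)/(1-b)}$ on $[0,1]$, so $\min_x\max_u|1-xq(u)|\le Z_1$. The same argument applies.

**Part (iii).** Suppose that a gradient $\psi$ exists at $\theta_0$. It equals a constant $C$ on $\{X=1\}$. Since $E(\psi\mid U)=0$,
$$\psi(u,\infty)=-\frac{C\lambda u}{1-\lambda u}\qquad Q_0\text{-a.e.},$$
and $C\ne0$ by (6.7). So $u/(1-\lambda u)$ lies in the subspace of $L^2(Q_0)$ spanned by $1$ and the $d$ coordinates of $g(u,\infty)$.

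The functions $1$ and $u/(1-\lambda u)$, for $\lambda\in(0,1)$, are linearly independent rational functions. They remain independent in $L^2(Q_0)$ because $Q_0$ has infinite support. Hence a gradient exists for at most $d$ values of $\lambda$. At every other value, Lemma 2 gives $\underline R(h)\ge1/2$. ∎
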